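# Subquadratic Kernel Functions Have Winding Neighborhoods: Tight Bounds on Recentering for Arbitrary Search Directions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Lesaja, Roos, Wang and El Ghami analyzed interior-point methods for linear optimization whose kernel function has a growth term of degree $p+1\in[1,2]$ and a barrier parameter $q>1$. Their large-update method returns to its neighborhood of the central path in $O(q\,n^{(p+q)/(q(p+1))})$ steps. We determine how far this can be improved by changing the search directions and stepsizes, as long as the barrier function stays $O(n)$ along all steps. Fix $p<1$ and the update factor, and let the threshold be $\Theta(n)$. We construct a problem and a starting point in the neighborhood from which every such method needs $\Omega(n^{1/(p+1)-1/2})$ straight steps. It needs $\Omega(n^{1/(p+1)})$ steps if they have bounded length in the local norm, as the default steps do. Both lower bounds are independent of $q$, and both are tight for fixed $q>1$. The second is attained by a method that solves one Newton system per step. The lower bounds concern a worst-case start in the neighborhood, not an exactly centered start.

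**Keywords** Linear optimization · Interior-point methods · Kernel functions · Lower bounds · Large-update methods

## 1 Introduction

We study the linear optimization (LO) problems

$$\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

with $n$ primal variables and $A$ of full row rank. The set $\mathcal F$ of feasible pairs $(x,s)>0$ is assumed to be nonempty. Then for every $w>0$ exactly one pair in $\mathcal F$ satisfies $xs=w$ [2, Part III]. Products and functions of vectors are componentwise, and $e$ is the all-one vector. The pair with $xs=\mu e$ is the $\mu$-center. For feasible $x,\bar x,s$ we have

$$c^T(x-\bar x)=s^T(x-\bar x).\tag{1}$$

A kernel function $\psi$ measures the distance to the $\mu$-center through

$$v=\sqrt{xs/\mu},\qquad \Phi_\mu(x,s)=\Psi(v)=\sum_{j=1}^n\psi(v_j).$$

Bai et al. [1] introduced the kernels

$$\psi_{p,q}(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad p\in[0,1],\ q>1.$$

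An outer iteration of their algorithm begins with $\Phi_\mu\le\tau$ and replaces $\mu$ by $\mu_+=(1-\theta)\mu$. Inner iterations follow until $\Phi_{\mu_+}\le\tau$. We call this *recentering*. Each inner iteration solves, with the current value of $\mu$,

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu v\,d,\tag{2}$$

where $d=-\nabla\Psi(v)$, and takes a damped step. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are orthogonal and add up to $d$.

In a large-update method $\theta$ is constant and $\tau=O(n)$. From any pair with $\Phi_\mu\le\tau$, the number of inner iterations is then

$$O\big(q\,n^{\frac{p+q}{q(p+1)}}\big)\tag{3}$$

by [1, Lemma 4.1]. For $p=1$ and $q=\log n$ this is the bound $O(\sqrt n\log n)$ of Peng, Roos and Terlaky [3]; see also [4]. For $p<1$ the same choice of $q$ gives $O(n^{1/(p+1)}\log n)$, and a different barrier term gives the same bound in [5]. Could a better barrier term, direction or stepsize compensate for the slow growth of the kernel?

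To treat all directions at once, we define a *path* as a finite sequence of pairs in $\mathcal F$ joined by line segments, called *steps*. A step from $(x,s)$ to $(x',s')$ has *length* $\|\log x'-\log x\|$, and it is *short* if its length is at most 1. The length of a path is the sum of the lengths of its steps. The algorithm of [1] with its default stepsize takes short steps and keeps $\Psi=O(n)$ on them (Sect. 2).

Fix $\theta$, $p<1$ and $q>1$, and let $\tau=\Theta(n)$. Consider recentering paths on which $\Psi\le\kappa n$, for a sufficiently large constant $\kappa$. We prove that, in the worst case over problems and starting pairs with $\Phi_\mu\le\tau$:

- the least possible number of steps is $\Theta(n^{1/(p+1)-1/2})$;
- the least possible number of short steps is $\Theta(n^{1/(p+1)})$.

Thus, among these short-step methods, the exponent in (3) can be lowered to $1/(p+1)$ and no further. For linear growth, $p=0$, it cannot be lowered at all. The lower bounds extend to every kernel with positive nonincreasing second derivative, including those of [5] and the eligible kernels of [4].

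The cause is geometric. For $p=1$ the function $\Phi_\mu$ is convex on $\mathcal F$, so a single segment joins any pair to the center within its level set. For $p<1$ the level sets can wind. In our example, every path inside them must make a constant fraction of the variables oscillate $\Omega(n^{1/(p+1)-1/2})$ times.

Several lower bounds for interior-point methods are known. Todd and Ye [6] obtained $\Omega(n^{1/3})$ iterations for certain long-step algorithms. Nesterov and Todd [7] showed that the central path is nearly a shortest curve for primal-dual short-step methods. Deza, Nematollahi and Terlaky [8] forced $\sqrt n$ turns of the central path, up to logarithmic factors. Allamigeon et al. [9] showed that exponentially many segments may be needed when $\mu$ ranges over a huge interval; see [10–12] for later developments. For a reduction of $\mu$ by a constant factor, none of these bounds exceeds order $\sqrt n$. We know of no earlier direction-independent bound that does, or that depends on the growth term of the kernel.

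We borrow the idea of counting segments from [9]. Our folding constraints are of the type introduced by Ben-Tal and Nemirovski [13], and our objective uses the sawtooth approximation of a parabola, as in Yarotsky [14]. The new ingredient is an arrangement of these constraints on a tree, which remains effective when some products $x_js_j$ are very large. The upper bounds use the target-following idea of Jansen et al. [15].

Section 2 collects facts about the kernels. Section 3 constructs the example, and Sect. 4 proves the lower and upper bounds. We write $\varrho$ for the inverse of $\psi$ on $[1,\infty)$ and $\|\cdot\|$ for the 2-norm. Constants are not optimized.

## 2 Properties of the Kernel and Barrier Functions

Call a twice continuously differentiable $\psi$ on $(0,\infty)$ *admissible* if $\psi(1)=\psi'(1)=0$ and $\psi''$ is positive and nonincreasing. The kernel $\psi_{p,q}$ is admissible, with $\psi_{p,q}'(t)=t^p-t^{-q}$.

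**Lemma 2.1** *If $\psi$ is admissible and $v>0$, then*

$$\|v-e\|\le\varrho(\Psi(v))-1,\qquad e^Tv\le n\,\varrho(\Psi(v)/n).$$

*Proof* Assume $v\ne e$ and put $\bar t=\varrho(\Psi(v))$, so that $v_j\le \bar t$ for all $j$. The quotient

$$\frac{\psi(t)}{(t-1)^2}=\int_0^1(1-\lambda)\psi''(1+\lambda(t-1))\,d\lambda$$

is nonincreasing in $t$. Hence $(v_j-1)^2\le(\bar t-1)^2\psi(v_j)/\psi(\bar t)$, and summation gives the first inequality. The second follows from Jensen's inequality. □

In the rest of this section $\psi=\psi_{p,q}$.

**Lemma 2.2** *One has $\varrho(\xi)\le2+2\xi$ for $\xi\ge0$, and $\xi^{1/(p+1)}\le\varrho(\xi)\le16\,\xi^{1/(p+1)}$ for $\xi\ge1$.*

*Proof* The first two inequalities follow from [1, Lemma 2.7]. For $t\ge3/2$ we have $\psi'(t)\ge t^p/3$. Integrating over $[3t/4,t]$ gives $\psi(t)\ge t^{p+1}/16$ for $t\ge2$, which implies the third. □

**Lemma 2.3** *Let two pairs in $\mathcal F$ have vectors $v$ and $v'$. Let $v(\lambda)$ be the vector of their convex combination with weights $1-\lambda$ and $\lambda$. Then*

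$$\Psi(v(\lambda))\le(1-\lambda)\Psi(v)+\lambda\Psi(v')+\tfrac12\lambda(1-\lambda)\|v-v'\|^2.$$

*Proof* Put $\bar v=(1-\lambda)v+\lambda v'$. The Cauchy–Schwarz inequality gives $v(\lambda)\ge\bar v$ componentwise. The duality gap is affine on $\mathcal F$, so

$$\|v(\lambda)\|^2=(1-\lambda)\|v\|^2+\lambda\|v'\|^2=\|\bar v\|^2+\lambda(1-\lambda)\|v-v'\|^2.$$

Since $\psi'(t)\le t$, we have $\Psi(v(\lambda))-\Psi(\bar v)\le\frac12(\|v(\lambda)\|^2-\|\bar v\|^2)$. The convexity of $\Psi$ finishes the proof. □

Two facts place the algorithm of [1] in our model. First, if $\Phi_\mu\le\tau$, then [1, Corollary 3.1] and Lemma 2.2 give

$$\Phi_{\mu_+}\le n\psi\Big(\frac{\varrho(\tau/n)}{\sqrt{1-\theta}}\Big)\le\frac{(2+2\tau/n)^2}{1-\theta}\,n.\tag{4}$$

Second, with $\delta=\frac12\|\nabla\Psi(v)\|$, the default stepsize is $\tilde\alpha=(p+q)^{-1}(1+4\delta)^{-(q+1)/q}$. On a default step, $\Psi$ never exceeds its initial value [1, Theorem 3.2 and Lemma 3.6].

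**Lemma 2.4** *A default step has length at most $1/(p+q)$.*

*Proof* We have $\|d_x\|\le2\delta$. Also $|\psi'(v_j)|\le2\delta$, which implies $v_j\ge(1+2\delta)^{-1/q}$. Thus $\|\tilde\alpha\Delta x/x\|\le1/(2(p+q))\le1/2$. Now use $|\log(1+t)|\le2|t|$ for $|t|\le1/2$. □

## 3 Construction and Analysis of the Example

No kernel appears in this section. Given $\theta\in(0,1)$, let $k$ be the least even integer with $2^{k/2}\ge640/\theta$, and put $C=2^{2k+20}/\theta^2$. Let $\sigma\ge1$, $V$ and $n$ satisfy

$$C\sigma\sqrt n\le V\le\sigma n.\tag{5}$$

We study pairs in $\mathcal F$ with

$$\sum_{j=1}^n\sqrt{x_js_j}\le\sigma n.\tag{6}$$

Put $H=128\sigma$. Let $N$ be the power of two with $n/16<N\le n/8$. Let $M=2^L$ be the largest power of two not exceeding $\theta V/(16H\sqrt n)$. From these choices and (5),

$$M\ge\frac{\theta V}{2^{12}\sigma\sqrt n}\ge\frac{2^{k+6}}{\theta},\qquad M\le N,\qquad H^2NM^2\le\frac{\theta^2V^2}{2048}.\tag{7}$$

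### 3.1 The Problem

Take a tree with $N$ leaves at height 0 and root $r$ at height $L$. A node at height $1\le i<L$ has two children if $i$ is even and one child if $i$ is odd. All nodes at height $L-1$ are children of the root.

Write $i(a)$ for the height of a node $a$, $a'$ for its parent, and $\omega_a$ for the number of leaves in its subtree. Then $\omega_r=N$, and $\omega_a=2^{\lfloor i(a)/2\rfloor}$ for $a\ne r$. There are fewer than $4N$ nodes other than the root.

Each non-leaf node has a variable $z_a$, and $z_a=1$ for each leaf. The constraints are

$$x_1:=z_r\ge0,\qquad x_a^\pm:=z_a\pm\big(z_{a'}-2^{i(a)}\big)\ge0\quad(a\ne r).\tag{8}$$

The two constraints of a node say that $z_a\ge|z_{a'}-2^{i(a)}|$. Induction from the leaves shows that every feasible point has $0\le z_a\le2^{i(a)}$. The point $z_a=2^{i(a)}-i(a)/L$ is strictly feasible.

Define

$$Q(z)=Nz_r^2+\sum_{a\ne r}\omega_a\,x_a^+x_a^-.$$

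We have $x_a^+x_a^-=z_a^2-(z_{a'}-2^{i(a)})^2$, and the weight of a non-leaf node is the sum of the weights of its children. Hence all quadratic terms cancel, and **$Q$ is affine**. It is nonnegative on the feasible set. The objective to be minimized is

$$f(z)=H^2Q(z)+V^2z_r/M.$$

To obtain the form (P), use the slacks in (8) as variables. There are fewer than $8N\le n$ of them, and we add variables fixed at 1 to reach $n$. Substitute $z_r=x_1$ and $z_a=(x_a^++x_a^-)/2$. The equations are then

$$x_a^+-x_a^-+2^{i(a)+1}=2z_{a'}\quad(a\ne r),\qquad x_a^++x_a^-=2\quad(a\text{ a leaf}),$$

together with those for the added variables. Their number is $n$ minus the number of non-leaf nodes, which is the codimension of the solution set. So they are independent. The primal feasible set is bounded and strictly feasible, hence $\mathcal F\ne\emptyset$. Up to a constant, $c^Tx=f(z)$.

To *fold* a subtree means to set $z_a=|z_{a'}-2^{i(a)}|$ at its non-leaf nodes, from the top down. Folding the subtree of a node $a\neq r$ at a feasible point preserves feasibility. Afterwards $x^+x^-=0$ at its non-leaf nodes and $x^+x^-\le1$ at its leaves.

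In particular, choose $z_r=t\in[0,M]$ and fold all subtrees below the root. This gives a feasible point $\bar x(t)$ with

$$f(\bar x(t))\le H^2N(t^2+1)+V^2t/M.\tag{9}$$

Let $\zeta_L(t)=t$ and $\zeta_i(t)=|\zeta_{i+1}(t)-2^i|$ for $i<L$. By induction, for $i<L$, the number $\zeta_i(t)$ is the distance from $t$ to the nearest odd multiple of $2^i$.

### 3.2 Behavior of the Variables Inside the Neighborhood

Fix a pair in $\mathcal F$ that satisfies (6). For $a\ne r$, let $I(a)$ be the set of indices of the slacks of all nodes in the subtree of $a$, including $a$. Call $a$ *heavy* if

$$\sum_{j\in I(a)}\sqrt{x_js_j}>H\omega_a.$$

Call $a$ *good* if neither $a$ nor any ancestor other than the root is heavy.

**Lemma 3.1** *At least $7/8$ of the nodes at height $k$ are good. If $a\neq r$ is not heavy, then $x_a^+x_a^-\le2^{1+i(a)/2}$.*

*Proof* The maximal heavy nodes have disjoint subtrees. By (6), these subtrees contain at most $\sigma n/H<N/8$ leaves in total. They contain all leaves below any node that is not good. Since nodes of equal height have equally many leaves, the first claim follows.

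For the second claim, let $\bar x$ arise from $x$ by folding the subtree of $a$. Only coordinates in $I(a)$ change, and $Q$ decreases by at least $\omega_ax_a^+x_a^--\omega_a$. By (1),

$$H^2\omega_a(x_a^+x_a^--1)\le s^T(x-\bar x)\le\sum_{j\in I(a)}x_js_j\le\Big(\sum_{j\in I(a)}\sqrt{x_js_j}\Big)^2\le H^2\omega_a^2.$$

Hence $x_a^+x_a^-\le1+\omega_a\le2^{1+i(a)/2}$. □

Call a multiple $t\in[0,M]$ of $2^k$ *regular* if $\zeta_i(t)\ge2^{3i/4}$ for all $i$ with $2k\le i<L$.

**Lemma 3.2** *At most $10M2^{-3k/2}$ multiples of $2^k$ in $[0,M]$ are not regular.*

*Proof* Fix $i\ge2k$. There are $M/2^{i+1}$ odd multiples of $2^i$ in $[0,M]$. Within distance $2^{3i/4}$ of each lie at most $3\cdot2^{3i/4-k}$ multiples of $2^k$. The total is therefore at most

$$\tfrac32M2^{-k}\sum_{i\ge2k}2^{-i/4}\le10M2^{-3k/2}.\qquad\square$$

**Lemma 3.3** *Suppose that $z_r=t$ is regular and that $a$ is a good node at height $k$. Then $z_a\le\frac18 2^k$ if $t/2^k$ is odd, and $z_a\ge\frac78 2^k$ if $t/2^k$ is even.*

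*Proof* For $k\le i\le L$, let $z_i$ be the variable at height $i$ on the branch from $a$ to the root. Put

$$E_i=|z_i-\zeta_i(t)|,\qquad\eta_i=z_i-|z_{i+1}-2^i|\ge0\quad(i<L).$$

Then $E_L=0$ and $E_i\le E_{i+1}+\eta_i$. Lemma 3.1 gives

$$\eta_i\big(z_i+|z_{i+1}-2^i|\big)\le2^{1+i/2}.\tag{10}$$

Let $2k\le i<L$ and suppose that $E_{i+1}\le1$. By regularity,

$$z_i\ge|z_{i+1}-2^i|\ge2^{3i/4}-1\ge\tfrac12 2^{3i/4},$$

so (10) gives $\eta_i\le2^{1-i/4}$. Since $\sum_{i\ge2k}2^{1-i/4}<13\cdot2^{-k/2}<1$, downward induction shows that $E_i\le1$ whenever $2k\le i\le L$.

For $i<2k$, the second factor in (10) is at least $\eta_i$, so $\eta_i\le\sqrt2\cdot2^{i/4}$. Therefore

$$E_k\le1+\frac{\sqrt2\cdot2^{k/2}}{2^{1/4}-1}\le8\cdot2^{k/2}\le\tfrac18 2^k.$$

Finally, $\zeta_k(t)$ equals 0 if $t/2^k$ is odd and $2^k$ if it is even. □

### 3.3 The Starting Pair

Let $(x^0,s^0)\in\mathcal F$ be the pair with $x^0s^0=(V^2,1,\dots,1)$.

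**Lemma 3.4** *At $(x^0,s^0)$ we have $z_r\ge(1-\theta/8)M$. At every pair in $\mathcal F$ with $x^Ts\le(1-\theta/2)V^2$ we have $z_r\le(1-3\theta/8)M$.*

*Proof* Put $\beta=x_1^0/M\in(0,1]$. Then $f(x^0)\ge V^2\beta$ and $(s^0)^T\bar x(M)\ge s_1^0M=V^2/\beta$. By (1) and (9),

$$V^2/\beta-V^2-n\le(s^0)^T(\bar x(M)-x^0)\le2H^2NM^2+V^2-V^2\beta.$$

Since $n\le2H^2NM^2$, it follows from (7) that

$$(1-\beta)^2\le\frac1\beta+\beta-2\le\frac{4H^2NM^2}{V^2}\le\frac{\theta^2}{512}.$$

This proves the first claim. For the second, (1) and (9) give

$$V^2z_r/M\le f(x)\le f(\bar x(0))+x^Ts\le H^2N+(1-\theta/2)V^2,$$

and $H^2N\le\theta V^2/8$ by (7). □

## 4 Complexity of Recentering

### 4.1 Lower Bounds

**Theorem 4.1** *Assume (5), and consider the problem of Sect. 3. Let a path start at $(x^0,s^0)$, satisfy (6) at all its points, and end at a pair with $x^Ts\le(1-\theta/2)V^2$. Then it has at least $V/(C\sigma\sqrt n)$ steps, and its length is at least $V/(C\sigma)$.*

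*Proof* By Lemma 3.4, the variable $z_r$ crosses the interval $J=[(1-3\theta/8)M,(1-\theta/8)M]$ from above to below.

A *block* is an interval $[2j\,2^k,(2j+2)2^k]\subseteq J$ with $j$ an integer. There are at least $\theta M/2^{k+3}-2$ blocks. Call a block regular if its endpoints and midpoint are regular. A point lies in at most two blocks. So, by Lemma 3.2, at most $20M2^{-3k/2}\le\theta M/2^{k+5}$ blocks are not regular. By (7) we also have $2\le\theta M/2^{k+5}$. Hence the number of regular blocks is at least

$$R:=\frac{\theta M}{2^{k+4}}\ge\frac{\theta^2V}{2^{k+16}\sigma\sqrt n}.$$

Fix a regular block. Let $P_1,P_2,P_3$ be the points of the path at which $z_r$ first equals the upper endpoint, the midpoint and the lower endpoint of the block. They occur in this order, and the arcs from $P_1$ to $P_3$ for different blocks do not overlap.

By Lemma 3.1, at least $5/8$ of the $N2^{-k/2}$ nodes at height $k$ are good at all three points. For each such node $a$, Lemma 3.3 gives

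$$z_a(P_1)\ge\tfrac78 2^k,\qquad z_a(P_2)\le\tfrac18 2^k,\qquad z_a(P_3)\ge\tfrac78 2^k.$$

The variable $z_a$ is monotone on each step. So a step ends strictly between $P_1$ and $P_3$, and the path has at least $R$ steps.

Between $P_1$ and $P_2$, the sum $x_a^++x_a^-=2z_a$ falls by a factor of at least 7. Hence at least one of its two terms does. Since $\frac58\log7>1$, the total variations of $\log x_1,\dots,\log x_n$ along the path add up to at least $RN2^{-k/2}$.

Each $x_j$ is monotone on each step. This sum of variations therefore equals the sum of $\|\log x'-\log x\|_1$ over all steps, which is at most $\sqrt n$ times the length of the path. The length is thus at least $R\sqrt n/2^{k/2+4}$. Both claims now follow from the value of $C$. □

**Theorem 4.2** *Let $\theta\in(0,1)$ and let $C=C(\theta)$ be as above. Let $\psi$ be admissible, and suppose that*

$$0<\tau\le\kappa n,\qquad\varrho(\tau)\ge C\varrho(\kappa)\sqrt n.$$

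*There is an LO problem with $n$ variables and a pair with $\Phi_1=\tau$ for which the following holds. Let a path start at this pair. Assume that each of its points satisfies $\Phi_\mu\le\kappa n$ for some $\mu\le1$, and that its last point satisfies $\Phi_\mu\le\tau$ for some $\mu\le1-\theta$. Then*

$$\text{number of steps}\ \ge\ \frac{\varrho(\tau)}{C\varrho(\kappa)\sqrt n},\qquad\text{length}\ \ge\ \frac{\varrho(\tau)}{C\varrho(\kappa)}.$$

*Proof* Take $V=\varrho(\tau)$ and $\sigma=\varrho(\kappa)$. The vector $v=(V,1,\dots,1)$ has $\Psi(v)=\tau$, so $V\le\sigma n$ by Lemma 2.1. Thus (5) holds and $\Phi_1(x^0,s^0)=\tau$.

The second inequality of Lemma 2.1 gives (6) along the path. At the last point, the first inequality gives

$$x^Ts=\mu\|v\|^2\le(1-\theta)(V+\sqrt n)^2\le(1-\theta)(1+1/C)^2V^2\le(1-\theta/2)V^2.$$

Theorem 4.1 now applies. □

The theorem allows adaptive updates of $\mu$, different primal and dual stepsizes, and steps that increase $\Psi$.

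For methods whose steps are short in both $x$ and $s$, it suffices that the iterates satisfy $\Phi_\mu\le\kappa n$. Indeed, no coordinate then grows by a factor above 3 on a step, so Theorem 4.1 can be used with $3\sigma$ in place of $\sigma$.

### 4.2 Upper Bound for Steps of Arbitrary Length

From now on $\psi=\psi_{p,q}$.

**Theorem 4.3** *Let a pair in $\mathcal F$ have vector $v\ne e$, and let $\Lambda\ge\Psi(v)$. There is a path from this pair to the $\mu$-center on which $\Psi\le\Lambda$ and which has*

$$K=\big\lceil\|v-e\|/\sqrt{2\Lambda}\,\big\rceil$$

*steps.*

*Proof* Join the pairs whose vectors are $u^j=v+(j/K)^2(e-v)$, for $j=0,\dots,K$. By convexity, $\Psi(u^j)\le(1-j^2/K^2)\Lambda$. Moreover, $\|u^{j+1}-u^j\|^2\le2\Lambda(2j+1)^2/K^2$. By Lemma 2.3, on the step from $u^j$ to $u^{j+1}$,

$$\Psi\le\Lambda-\frac{\Lambda}{K^2}\Big[(1-\lambda)j^2+\lambda(j+1)^2-\lambda(1-\lambda)(2j+1)^2\Big].$$

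The bracket equals $((1-\lambda)j-\lambda(j+1))^2$, which is nonnegative. □

This is an existence statement, since computing the pairs is itself a recentering problem. The next bound is algorithmic.

### 4.3 Upper Bound for Short Steps

Put $\ell=2^{-3q-5}$, and let $v^0$ be the initial vector. We define targets $u^0=v^0,u^1,\dots$, with $m_j=\min\{1/2,u^j_{\min}\}$, as follows.

- **Phase I** ($m_j<1/2$). Put $u^{j+1}=\max\{u^j,te\}$, where $t$ is determined by $\|u^{j+1}-u^j\|=\ell m_j$.
- **Phase II** ($m_j=1/2$). Put $u^{j+1}=u^j+\ell m_j(e-u^j)/\|e-u^j\|$.

While the current vector $v^j$ has $\Psi(v^j)>\tau$, the method solves (2) with $d=2(u^{j+1}-v^j)$ and takes the full step.

**Theorem 4.4** *Let $p\in[0,1]$, $q>1$ and $\tau\ge1$. All steps of this method are strictly feasible and short, and on each step $\Psi$ does not exceed its value at the start of that step. The method stops after*

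$$O\big(\sqrt{\Psi(v^0)}+\|v^0-e\|\big)$$

*steps, with a constant that depends only on $q$.*

*Proof* We show by induction that

$$\|v^j-u^j\|\le\ell m_j,\qquad|\Psi(v^j)-\Psi(u^j)|\le2^{2q+1}\ell^2m_j^{1-q}.\tag{11}$$

This is clear for $j=0$. Assume (11) and $\Psi(v^j)>\tau$, and write $m=m_j$.

*Progress of the targets.* We claim that $m\le m_{j+1}\le2m$ and

$$\Psi(u^j)-\Psi(u^{j+1})\ge2^{-q-2}\ell m^{1-q}.\tag{12}$$

In Phase I we have $m<t\le(1+\ell)m$. For $\xi\le3/4$ we have $-\psi'(\xi)\ge\xi^{-q}/4$. The coordinates are raised by at least $\ell m$ in total, within a range where $-\psi'\ge(2m)^{-q}/4$. This gives (12).

In Phase II, (11) gives $\Psi(u^j)\ge1/2$. This forces $\|u^j-e\|\ge\ell$, because otherwise $\Psi(u^j)\le\frac12\psi''(1/2)\ell^2<1/2$. So $u^{j+1}$ lies between $u^j$ and $e$, and $m_{j+1}=1/2$. By convexity and Lemmas 2.1 and 2.2, the decrease is at least

$$\frac{\ell}{2}\cdot\frac{\Psi(u^j)}{\|u^j-e\|}\ge\frac\ell2\cdot\frac{\Psi(u^j)}{1+2\Psi(u^j)}\ge\frac\ell8,$$

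which is (12) for $m=1/2$.

*The Newton step.* Put $g=u^{j+1}-v^j$ and $h=(d_x-d_s)/2$. Then $d_x=g+h$ and $d_s=g-h$, and orthogonality gives $\|h\|=\|g\|\le2\ell m$. Hence $\|d_x\|,\|d_s\|\le m/4$, while $v^j\ge\frac{15}{16}me$. The step is therefore strictly feasible, and it is short in both $x$ and $s$.

After a fraction $\alpha\in[0,1]$ of the step, the vector $v(\alpha)$ satisfies

$$v(\alpha)^2=(v^j+\alpha d_x)(v^j+\alpha d_s)=(v^j+\alpha g)^2-\alpha^2h^2.$$

All entries of $v(\alpha)$ and $v^j+\alpha g$ are at least $m/2$. For $\sqrt w\ge m/2$, the derivative of $w\mapsto\psi(\sqrt w)$ has absolute value at most $\frac12(2/m)^{q+1}$. Thus

$$|\Psi(v(\alpha))-\Psi(v^j+\alpha g)|\le2^{q+2}\alpha^2\ell^2m^{1-q}.\tag{13}$$

For $\alpha=1$, this and $m_{j+1}\le2m$ give the second part of (11) for $j+1$. The first part follows from $0\le u^{j+1}-v^{j+1}\le h^2/m$ and $\|h\|^2/m\le4\ell^2m\le\ell m_{j+1}$.

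Finally, convexity and (11)–(13) give

$$\Psi(v(\alpha))-\Psi(v^j)\le\alpha\ell m^{1-q}\big(-2^{-q-2}+2^{2q+1}\ell+2^{q+2}\ell\big)\le0.$$

*Number of steps.* Phase I does not increase $\|u^j-e\|$, and each step of Phase II decreases it by $\ell/2$. So Phase II has at most $2\|v^0-e\|/\ell$ steps.

Suppose that a step of Phase I raises $n_j\ge1$ coordinates. Then $n_j\psi(t)\le\Psi(u^j)\le\Psi(v^0)$. Since $4t/3\le\min\{3/4,2m\}$, we also have

$$\psi(t)\ge-\frac t3\,\psi'\Big(\frac{4t}3\Big)\ge\frac{2^{-q}m^{1-q}}{12}.$$

If $m\in[2^{-i-1},2^{-i})$, it follows that $n_j\le B_i:=12\cdot2^q\,\Psi(v^0)\,2^{-i(q-1)}$. The step raises $u_{\min}$ by at least $\ell m/\sqrt{n_j}$. So at most $2\sqrt{B_i}/\ell$ steps have $m$ in this interval. Because $q>1$, the sum over $i\ge1$ is $O(\sqrt{\Psi(v^0)})$. □

### 4.4 Consequences for the Large-Update Method

Fix $\theta\in(0,1)$, $p\in[0,1)$ and $\kappa_0>0$, and let $\tau=\kappa_0n$. Fix any $\kappa\ge(2+2\kappa_0)^2/(1-\theta)$. A *recentering path* starts at a pair with $\Phi_\mu\le\tau$, satisfies $\Phi_{\mu_+}\le\kappa n$ throughout, and ends with $\Phi_{\mu_+}\le\tau$. By (4), the bound $\kappa n$ always holds at the start.

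**Corollary 4.1** *Fix $q>1$. In the worst case over problems with $n$ variables and starting pairs, the least number of steps of a recentering path is $\Theta(n^{1/(p+1)-1/2})$. If only short steps are allowed, it is $\Theta(n^{1/(p+1)})$. The constants in the lower bounds do not depend on $q$.*

*Proof* By Lemma 2.2, $\varrho(\tau)=\Theta(n^{1/(p+1)})$ and $\varrho(\kappa)=O(1)$, uniformly in $q$. Since $p<1$, Theorem 4.2 applies for large $n$ and gives both lower bounds.

After the update, $\|v-e\|\le\varrho(\kappa n)=O(n^{1/(p+1)})$ by Lemma 2.1. Theorem 4.3 with $\Lambda=\kappa n$ and Theorem 4.4 give the upper bounds. □

There are $O(\log(n/\epsilon))$ outer iterations before $n\mu\le\epsilon$. With the inner iteration of Sect. 4.3, the algorithm therefore solves $O(n^{1/(p+1)}\log(n/\epsilon))$ Newton systems in total, for every fixed $q>1$.

**Corollary 4.2** *From the pair of Theorem 4.2, the algorithm of [1] with its default stepsize needs $\Omega(q\,n^{1/(p+1)})$ inner iterations, uniformly in $q>1$. Hence the order of (3), including the factor $q$, is exact when $p=0$, and when $p<1$ and $q\ge\log n$.*

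*Proof* Combine the length bound of Theorem 4.2 with Lemma 2.4. In both stated cases the remaining factor $n^{p/(q(p+1))}$ in (3) is bounded. □

## 5 Conclusions

For $p<1$ and a threshold of order $n$, the factor $n^{1/(p+1)}$ in the analysis of [1] comes from the shape of the level sets of the barrier function. No barrier term with an admissible kernel, and no search direction, removes it while the steps are short and the barrier function stays $O(n)$. Its excess over $\sqrt n$ has the same order as the worst-case number of segments needed to recenter inside a level set. The remaining factor $n^{p/(q(p+1))}$ can be removed by changing the direction.

Our lower bounds concern one recentering from a worst-case pair with $\Phi_\mu\le\tau$, which is the setting of [1, Lemma 4.1]. We do not show that a particular algorithm reaches this pair from an exactly centered start. Nor do we show that the cost recurs in every outer iteration. A direction-independent bound of this size cannot hold from the $\mu$-center itself, where Theorem 4.4 gives $O(\sqrt n)$ steps. We also leave open the exact complexity of the direction $-\nabla\Psi$ when its stepsizes are unrestricted.
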